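\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{times}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\bo{\mathring{\beta}}
\def\ao{\mathring{a}}
\def\df{\mathring{d}}
\def\hbeta{\hat{\beta}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Optimal Group Lasso Weights For Sparse Prediction\\ With Arbitrary Categorical Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for the Group Lasso with high-dimensional categorical data rest on conditions of restricted eigenvalue type, which dependent factors easily violate. We prove that such conditions can be dropped when the factors have many levels, the effects of the levels are at least partly random, and the weights are learned from the data. Consider any design with $r$ factors and $n$ observations, and any set of active factors. A polynomial-time reweighting algorithm reproduces the fit of an oracle that knows the active factors and the variances of their effects. For independent, identically distributed effects within each factor, the squared distance between the two fits is $O(\sigma^2r^2\log n)$. This bound involves neither the numbers of levels nor any characteristic of the design. The prediction error is therefore minimax with leading constant one once the effective dimension of the true model dominates $r^2\log n$. The error rate of least squares on the active factors is retained for adversarial effects of which a fixed fraction is redrawn at random. We also obtain exact partition selection, provided that inactive factors add enough dimensions to the true model. Finally, we show that no fixed weights have this recovery property and that without randomness of the effects the problem is NP-hard.
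\end{abstract}

\section{Introduction}

Regression on factors with thousands of levels, such as postal codes, products or employers, is high-dimensional even with a few dozen predictors. Such factors also tend to be nested, nearly duplicated or linked by only a few observations. One would like to discard the irrelevant factors, to merge levels with equal effects, and to predict as well as if the relevant factors were known. The first two tasks together are called partition selection.

Existing guarantees give up either generality or efficiency. The GLAMER algorithm of \citet{glamer} merges levels on the basis of a weighted Group Lasso \citep{YuanLin}. Its analysis, like that of its successor PDMR \citep{pdmr}, needs a positive Cone Invertibility Factor (CIF). Fast prediction rates for the Group Lasso need similar conditions \citep{Lounici}. The high-dimensional theory of SCOPE \citep{scope} concerns one of its blockwise optima, which the algorithm need not find. \citet{Behdin} obtain prediction bounds for all designs, but for the global solution of a mixed integer program. For sparse regression in general such a trade-off is unavoidable under standard complexity assumptions \citep{Natarajan,ZWJ}. It can be circumvented for designs with latent structure \citep{Kelner}, for a randomly drawn support \citep{CMS}, and for many responses sharing one design \citep{DaviesEldar}.

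\citet{glamer} optimized the weights of the Group Lasso for an orthogonal design and left the general design open. We study this question, allowing the weights to depend on the response. The weights that we use are known. \citet{Wipf} showed that reweighting the Lasso in this way leads to stationary points of the marginal likelihood of a variance components model. However, that likelihood is not concave. The statistical results on it that we know of assume orthogonal or asymptotically regular designs \citep{Aravkin,Jiang}, or many independent copies of the response vector \citep{Zwiernik}. Asymptotically optimal group penalties for ridge regression with a random design were obtained by \citet{Ignatiadis}. We consider a single response vector, an arbitrary fixed design and an arbitrary set of active factors.

Our results are the following.

1. We add a logarithmic barrier to the marginal likelihood and prove that \emph{every} approximate stationary point predicts almost as well as an oracle. There is no assumption on the design. Such a point is found in polynomial time by an algorithm that we call REGAL, for REweighted Group LAsso.

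2. If the effects within each factor are independent and identically distributed, then the oracle inequality has leading constant one and its remainder is free of the numbers of levels. No choice of weights, and no other estimator, improves the leading term over this class. We also cover adversarial effects with a random perturbation. As far as we know, this is the first efficient method with the oracle rate for all designs and all sets of active factors.

3. We prove that REGAL recovers the true partitions. The CIF is replaced by a count of the dimensions that inactive factors add to the true model. For identifying the active factors this condition is necessary up to a factor of order $r^4\log n$, where $r$ is the number of factors and $n$ is the sample size.

4. We show that both ingredients are needed. On a design covered by our results the Group Lasso is inconsistent for all fixed weights, even without noise. For deterministic effects, finding the active factors is NP-hard.

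The remainder in our bounds is of order $r^2\log n$. Thus the results are meant for data in which $p\gg n$ is caused by many levels rather than by many factors. Section 2 introduces the model and the algorithm, and Section 3 contains the statements and proofs.

\section{Models and the algorithm}

We consider the linear model
$$
y=\bo_0{\bf 1}+X_1\bo_1+\ldots+X_r\bo_r+\varepsilon ,
$$
where $X_k$ is the $n\times p_k$ dummy matrix of the $k$-th factor and $\bo_k=(\bo_{1,k},\ldots,\bo_{p_k,k})^T$. Either all levels are coded, or a reference level is left out and has effect zero. The design is nonrandom and arbitrary, except that constant factors are removed. The set $S\neq\emptyset$ of active factors is also nonrandom and arbitrary, and $\bo_k=0$ for $k\notin S$. We write $X=[X_1,\ldots,X_r]$ and $p=\sum_kp_k$.

We assume that the errors $\varepsilon_i$ and the effects $\bo_{j,k}$ are all independent. We also assume that for some $B$ and some $\ao_k>0$, $k\in S$,
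\begin{align}
&\E\varepsilon_i=0,\qquad \E\varepsilon_i^2=\sigma^2,\qquad \|\varepsilon_i\|_{\psi_2}\le B\sigma, \label{noise}\\
&{\rm Var}\,\bo_{j,k}\ge\ao_k,\qquad \|\bo_{j,k}-\E\bo_{j,k}\|_{\psi_2}\le B\ao_k^{1/2}, \label{effects}
\end{align}
where $\|\cdot\|_{\psi_2}$ is the subgaussian norm. We set $\ao_k=0$ for $k\notin S$. The means of the effects are arbitrary and may depend on the design. They enter the results through
$$
D=\sum_{k\in S}\sum_{j=1}^{p_k}\left(\E\bo_{j,k}^2/\ao_k-1\right)\ge0 .
$$
The algorithm uses $\sigma$ and a crude upper bound $\bar a$ such that
\begin{equation}\label{range}
\max(\sigma^2,\ao_1,\ldots,\ao_r)\le\bar a\le e^n\sigma^2 .
\end{equation}

\noindent{\bf Examples.} Suppose that all levels are coded, so that a common shift of the effects of a factor can be moved to the intercept.

In the \emph{exchangeable model} the effects of the $k$-th factor are drawn independently from an unknown subgaussian law. This is the usual random effects model. If the law has finitely many atoms, then it is a random partition of the levels into clusters. After centering we take $\ao_k$ to be the variance of the law, and $D=0$.

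In the \emph{perturbed model} an adversary who sees the design chooses, for each $k\in S$, a set of between $2$ and $J$ values and assigns one of them to each level. Then each level, independently with probability $\pi$, is reassigned a uniformly chosen value from this set. Shift the set so that its extreme points are $\pm h_k/2$. Then \eqref{effects} holds with $\ao_k=\pi h_k^2/(2J)$ and $B^2=8J/\pi$, and $D\le J(2\pi)^{-1}\sum_{k\in S}p_k$.

\subsection{Notations}

We remove the intercept as follows. Let $U$ be an $n\times(n-1)$ matrix whose columns are orthonormal and orthogonal to ${\bf 1}$. From now on $y$, $X_k$ and $\varepsilon$ stand for $U^Ty$, $U^TX_k$ and $U^T\varepsilon$, while $\varepsilon_i$ still denote the original errors. Thus $y=X\bo+\varepsilon$.

The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, $\|\cdot\|_F$ the Frobenius norm and $|\cdot|_q$ the $\ell_q$ norm. Note that $\|X_k\|_F^2\le n$. For a set $T$ of factors, $X_T$ consists of the blocks $X_k$, $k\in T$. The model $M_\beta$ is the sequence of partitions of levels defined by ties in $\beta$. The smallest nonzero difference between two true effects of the same factor is $\Delta$. Constants $C,C_0,C_1,\ldots$ depend only on $B$, and $C$ may change from line to line.

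For $a\in[0,\infty)^r$ we define
$$
\Sigma_a=\sigma^2I+\sum_{k=1}^ra_kX_kX_k^T,\qquad
\hbeta_k(a)=a_kX_k^T\Sigma_a^{-1}y,\qquad
w_k^2(a)=\tr(X_k^T\Sigma_a^{-1}X_k).
$$
The vector $\hbeta(a)$ is a ridge estimator. Namely, it attains the minimum in
\begin{equation}\label{ridge}
y^T\Sigma_a^{-1}y=\min_\beta\Big\{\|y-X\beta\|^2/\sigma^2+\sum_k\|\beta_k\|^2/a_k\Big\},
\end{equation}
and $y-X\hbeta(a)=\sigma^2\Sigma_a^{-1}y$. We write $\Sigma=\Sigma_{\ao}$ and call $\hbeta(\ao)$ the \emph{oracle}. It uses only the active factors, and for $D=0$ it is the best linear predictor of $\bo$. Its effective dimension is
$$
\df=\tr(I-\sigma^2\Sigma^{-1})\le\rank X_S\le\sum_{k\in S}p_k .
$$
Finally, we set
$$
\xi=\Sigma^{-1/2}y,\qquad H_a=\Sigma^{1/2}\Sigma_a^{-1}\Sigma^{1/2},\qquad u=r\log(4n^3)+\log(20/\delta),
$$
where $\delta\in(0,1)$ is the allowed probability of failure.

\subsection{The algorithm}

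For $c>0$ we consider the loss
\begin{equation}\label{loss}
\ell(a)=y^T\Sigma_a^{-1}y+\log\det(\Sigma_a/\sigma^2)+c\sum_{k=1}^r\log(2\bar a/a_k),\qquad a\in(0,2\bar a]^r .
\end{equation}
The first two terms are the Gaussian marginal deviance. A barrier like the third one, with $c$ of constant order, was proposed by \citet{Chung} to avoid zero estimates of variances. We take $c$ at least of order $r\log n$. We have $a_k\,\partial\ell/\partial a_k=g_k(a)-c$, where
$$
g_k(a)=a_kw_k^2(a)-\|\hbeta_k(a)\|^2/a_k .
$$
A very rough form of stationarity will suffice. We call $a\in(0,2\bar a]^r$ \emph{balanced} if
\begin{equation}\label{balanced}
g_k(a)\le2c\ \text{ for all }k,\qquad g_k(a)\ge c/2\ \text{ whenever }a_k<\bar a .
\end{equation}

REGAL is given in Algorithm \ref{alg}. For $c=0$ the update in Step 1, apart from the cap, is $a_k\leftarrow\|\hbeta_k\|/w_k$. This is the usual ridge iteration for the Group Lasso with weights $w_k$, except that the weights are recomputed at each step \citep{Wipf,Zhou}. For any $c$, the KKT conditions show that $\hbeta(a)$ is exactly a Group Lasso estimator. It minimizes
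$$
\tfrac12\|y-X\beta\|^2+\sigma^2\sum_k\left(w_k^2(a)-g_k(a)/a_k\right)^{1/2}\|\beta_k\| .
$$
If all $a_l$ are small, then for equal level counts $\sigma^2w_k\|\beta_k\|\approx\sigma\sqrt{p_k}\,\|X_k\beta_k\|$, which is the penalty of \citet{YuanLin}. In general, $w_k$ counts only the part of the factor that the current fit does not cover. The merging rule in Step 3 is that of GLAMER.

\begin{algorithm}[tb]
\caption{REGAL}\label{alg}
\textbf{Input}: $y,X,\sigma,\bar a,c,\theta,\tau$
\begin{algorithmic}
\STATE{\bfseries Step 1: Reweighting}
\STATE{\quad Set $a_k=2\bar a$ for all $k$. While $a$ is not balanced, update all coordinates at once:
$$a_k\leftarrow\min\left\{2\bar a,\ \frac{c+\sqrt{c^2+4w_k^2(a)\|\hbeta_k(a)\|^2}}{2w_k^2(a)}\right\}.$$}
\STATE{\bfseries Step 2: Screening}
\STATE{\quad Set $\hat S=\{k:a_k\ge\theta\}$ and merge all levels of each factor outside $\hat S$.}
\STATE{\bfseries Step 3: Merging}
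\STATE{\quad Fit least squares on $X_{\hat S}$. For each $k\in\hat S$ sort the estimated effects}
\STATE{\quad and split the levels into clusters at the gaps greater than $\tau$.}
\end{algorithmic}
\textbf{Output}: the estimator $\hbeta(a)$ and the sequence of partitions $\hat M$
\end{algorithm}

\section{Sufficient and necessary conditions for prediction and selection with REGAL}

We use two standard inequalities. Let $\zeta$ have independent centred coordinates with subgaussian norms at most $B$. For a fixed symmetric matrix $F$ and a fixed vector $b$, each of the bounds
\begin{equation}\label{HW}
|\zeta^TF\zeta-\E\zeta^TF\zeta|\le C(\|F\|_F\sqrt u+\|F\|u),\qquad |b^T\zeta|\le C\|b\|\sqrt u
\end{equation}
holds with probability at least $1-2e^{-u}$, for any $u>0$. The first one is the Hanson--Wright inequality \citep{RV}.

We also use two facts from matrix analysis \citep{Bhatia}. The logarithm is operator monotone. Moreover, $\|f(A)-f(A')\|_F\le\Lambda\|A-A'\|_F$ for symmetric $A,A'$, if $f$ is $\Lambda$-Lipschitz on an interval containing their spectra.

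The matrix $H_a$ can be arbitrarily ill-conditioned, so we work with the truncated function $f_t(x)=\min(x^2-x,2t)$. The first result bounds two quadratic forms from below, uniformly in the weights.

\begin{lemma}\label{lem}
Suppose that \eqref{noise}--\eqref{range} hold and $D,u\le n$. With probability at least $1-\delta/2$ we have $\|\xi\|^2\le Cn$ and the following holds. For every $a\in[\sigma^2/n,2\bar a]^r$ there is $t$ with $\max(1,\|H_a\|)\le t\le2\max(1,\|H_a\|)$ such that both $F=f_t(H_a)$ and $F=H_a-I$ satisfy
\begin{equation}\label{lower}
\xi^TF\xi\ge\tr F-C_1(\|F\|_F\sqrt u+tu)-2D .
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta$ consist of the variables $\varepsilon_i/\sigma$ and $\bo_{j,k}/\ao_k^{1/2}$, $k\in S$. Then $\xi=G\zeta$ for a nonrandom matrix $G$ with $GG^T=I$. The covariance matrix of $\zeta$ is $I+\Gamma$, where $\Gamma\succeq0$ and $\tr\Gamma+\|\E\zeta\|^2=D$. Write $\xi=\mu+\xi_0$ with $\mu=\E\xi$, so that $\tr\Gamma+\|\mu\|^2\le D$. By \eqref{HW}, $\|\xi\|^2\le Cn$ with probability at least $1-2e^{-u}$.

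First we fix $t\ge1$ and a matrix $F$ with $-I\preceq F\preceq2tI$. We have $\E\xi_0^TF\xi_0\ge\tr F-\tr\Gamma$, and $G^TFG$ has the same norms as $F$. By \eqref{HW}, with probability at least $1-4e^{-u}$,
$$
\xi^TF\xi\ge\tr F-\tr\Gamma-C(\|F\|_F\sqrt u+tu)+\mu^TF\mu-C\|F\mu\|\sqrt u .
$$
Since $x^2\le2t(x+2)$ on $[-1,2t]$, we have $\|F\mu\|^2\le2t(\mu^TF\mu+2\|\mu\|^2)$. Therefore
$$
C\|F\mu\|\sqrt u\le\mu^TF\mu+2\|\mu\|^2+C^2tu/2 ,
$$
which proves \eqref{lower} for this $F$.

Next we consider the vectors $a'\in[\sigma^2/n,2\bar a]^r$ whose coordinates have the form $e^{i/n^2}\sigma^2/n$ with integer $i$. By \eqref{range} there are at most $(4n^3)^r$ of them. For each one we apply the previous step with $t=\max(1,\|H_{a'}\|)$ to $F'=f_t(H_{a'})$ and to $F'=H_{a'}-I$. The total probability of failure is at most $10(4n^3)^re^{-u}=\delta/2$.

Given $a$, we round its coordinates down to obtain such a vector $a'$ and take the corresponding $t$. Then $H_a\preceq H_{a'}\preceq e^{1/n^2}H_a$. Hence $t$ lies in the required range, and operator monotonicity gives $\|\log H_{a'}-\log H_a\|_F\le n^{-3/2}$. The functions $z\mapsto f_t(e^z)$ and $z\mapsto e^z-1$ are $5t$-Lipschitz on $(-\infty,\log t]$, so $\|F-F'\|_F\le5tn^{-3/2}$. As $\|\xi\|^2\le Cn$, replacing $F'$ by $F$ changes each term of \eqref{lower} by at most $Ctu$.
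\end{proof}

Now we state the main result.

\begin{proposition}\label{main}
Suppose that \eqref{noise}--\eqref{range} hold, $D\le n$ and $C_0u\le c\le n$. Let $R=cr+D$. With probability at least $1-\delta$, Step 1 of REGAL stops after at most $Cn^2c^{-2}\log(3r\bar a/\sigma^2)$ iterations, and every balanced vector $a$ satisfies
\begin{align}
\|X\hbeta(a)-X\hbeta(\ao)\|^2&\le7\sigma^2R, \label{regret}\\
\|X\hbeta(a)-X\bo\|&\le\sigma\df^{\,1/2}+C\sigma R^{1/2}, \label{risk}\\
\sum_k\ao_k/a_k&\le9R/c, \label{ratio}\\
\sum_i\min\{1,(\lambda_i-1)^2\}&\le5R, \label{spectrum}
\end{align}
where $\lambda_i$ are the eigenvalues of $H_a$.
\end{proposition}

\begin{proof}
We work on the event of Lemma \ref{lem}. We may assume that $C_1\ge1$, and we set $C_2=2C_1^2+C_1$ and $C_0=8C_2$. Let $a$ be balanced. If $a_k<\bar a$, then $1\le c/2\le a_kw_k^2(a)\le a_kn/\sigma^2$. So the lemma applies to $a$ and provides a number $t$. Write
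$$
H=H_a,\qquad \rho_k=\ao_k/a_k,\qquad \rho=\sum_k\rho_k,\qquad Q=\sum_i\min\{t,(\lambda_i-1)^2\}.
$$
Since $\Sigma\preceq(1+\rho)\Sigma_a$, we have $t\le2(1+\rho)$. Consequently,
\begin{equation}\label{absorb}
C_2tu\le c(1+\rho)/4 .
\end{equation}

We begin by differentiating the deviance in the direction of the true variances. From $\sum_k(\rho_k-1)a_kX_kX_k^T=\Sigma-\Sigma_a$ we obtain the identity
$$
\sum_k(\rho_k-1)g_k(a)=\tr(H-I)-\xi^T(H^2-H)\xi .
$$
Each term on the left is at least $c\rho_k/2-2c$. For $a_k<\bar a$ this follows from the two inequalities in \eqref{balanced}. For $a_k\ge\bar a$ it follows from the first one and $\rho_k\le1$. Therefore
\begin{equation}\label{stat}
Z:=\xi^T(H^2-H)\xi-\tr(H-I)\le2cr-c\rho/2 .
\end{equation}

Next we bound $Z$ from below. For $0\le x\le t$ and $q(x)=\min\{t,(x-1)^2\}$ we have
\begin{equation}\label{scalar}
f_t(x)-(x-1)\ge q(x),\qquad f_t(x)^2\le4t\,q(x),\qquad (x-1)^2\le t\,q(x).
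\end{equation}
The first inequality holds because its left-hand side is $\min\{(x-1)^2,2t-x+1\}$. For the second one, if $(x-1)^2\le t$ then $x^2\le4t$, and otherwise we use $|f_t|\le2t$. The third one follows from $|x-1|\le t$ and $t\ge1$. Since $H^2-H\succeq f_t(H)$, inequalities \eqref{lower} and \eqref{scalar} give
\begin{equation}\label{Zlow}
Z\ge Q-C_1(2\sqrt{tQu}+tu)-2D\ge Q/2-C_2tu-2D .
\end{equation}
Combining \eqref{absorb}, \eqref{stat} and \eqref{Zlow}, we get
$$
Q/2+c\rho/4\le2cr+c/4+2D\le9R/4 .
$$
This proves \eqref{ratio} and \eqref{spectrum}. By \eqref{absorb} it also gives $C_2tu\le5R/2$.

To prove \eqref{regret} we use \eqref{stat} again, together with \eqref{lower} for $F=H-I$ and the last inequality in \eqref{scalar}:
\begin{align}
\|(H-I)\xi\|^2&=Z+\tr(H-I)-\xi^T(H-I)\xi\nonumber\\
&\le2cr+C_1(\sqrt{tQu}+tu)+2D\le2R+Q/2+C_2tu\le7R. \label{score}
\end{align}
Now \eqref{regret} follows from $X\hbeta(\ao)-X\hbeta(a)=\sigma^2\Sigma^{-1/2}(H-I)\xi$ and $\Sigma\succeq\sigma^2I$.

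The error of the oracle is $X\hbeta(\ao)-X\bo=\varepsilon-\sigma^2\Sigma^{-1}y=\sigma G_0\zeta$. Here $\zeta$ is as in the proof of Lemma \ref{lem}, and $G_0G_0^T=I-\sigma^2\Sigma^{-1}$ has trace $\df$ and norm at most one. Thus $\|G_0\E\zeta\|^2\le D$. By \eqref{HW}, with probability at least $1-\delta/2$,
$$
\|G_0(\zeta-\E\zeta)\|^2\le\df+D+C\big((\df u)^{1/2}+u\big).
$$
Together with \eqref{regret} this gives \eqref{risk}.

It remains to count the iterations. For the current $a$ let $d_k=a_kw_k^2(a)\le n$ and $b_k=\|\hbeta_k(a)\|^2/a_k$, so that $g_k=d_k-b_k$. By \eqref{ridge} and concavity of $\log\det$, for every $a'$,
$$
\ell(a')-\ell(a)\le\sum_k\phi_k(a_k'/a_k),\qquad \phi_k(x)=d_k(x-1)+b_k(1/x-1)-c\log x .
$$
The update in Step 1 minimizes each convex function $\phi_k$ subject to $a_k'\le2\bar a$, and $\phi_k(1)=0$. Let $h=c/(4n)$. If $g_k>2c$, then
$$
\phi_k(1/(1+h))\le h(c-g_k+d_kh)\le-3ch/4 .
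$$
If $g_k<c/2$ and $a_k<\bar a$, then $x=1+h$ is feasible and
$$
\phi_k(1+h)\le\frac h{1+h}(g_k-c+d_kh)\le-ch/8 .
$$
So each iteration decreases $\ell$ by at least $c^2/(32n)$. The loss is nonnegative. At the starting point $\Sigma_a\succeq\Sigma$, so the loss there is at most $\|\xi\|^2+n\log(1+2r\bar a/\sigma^2)$. The bound on the number of iterations follows.
\end{proof}

The proof shows the role of the barrier. The weights are fitted to $y$, so they may underestimate the variance in a few directions in which $y$ happens to be small. This produces the term $tu$ in \eqref{Zlow}, where $t$ has no useful a priori bound. The barrier contributes the term $c\rho/2$ in \eqref{stat}, which outweighs it.

Let $\delta=1/n$ and $c=C_0u$. In the exchangeable model $R=O(r^2\log n)$. Hence, if $r^2\log n=o(\df)$, then on every design
$$
\|X\hbeta(a)-X\bo\|^2\le(1+o(1))\,\sigma^2\df .
$$
In the perturbed model with fixed $J$ and $\pi$ the squared error is
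$$
O\Big(\sigma^2\sum_{k\in S}p_k+\sigma^2r^2\log n\Big).
$$
The first term is the rate of least squares on the active factors. For instance, if all factors have $L\ge r^3$ levels, then the second term is negligible throughout the high-dimensional range $|S|L\ll n\ll rL$.

We note two variants. First, $t\le2\kappa$ for $\kappa=\|\Sigma\|/\sigma^2$, and this bound can replace \eqref{absorb}. So for $u\le n$ the proposition holds for every $c\in[2,n]$ with $R=cr+D+C_2\kappa u$. For bounded $\kappa$ and $c=2$ the remainder $r^2\log n$ improves to $r\log n$.

Second, prediction does not require knowing $\sigma$. Suppose that we only know $\sigma_0$ with $\sigma_0^2\le\sigma^2\le\bar a\le e^n\sigma_0^2$. We run Step 1 with $\sigma_0$ and with an extra factor that has one level per observation. The matrix $\Sigma$ still belongs to the family $\Sigma_a$, so the proofs of \eqref{spectrum} and \eqref{score} are unchanged. Assume that $\rank X_S\le n/5$ and $R\le n/100$. By \eqref{spectrum}, all but $n/5$ eigenvalues of $H_a$ are within $5\sqrt{R/n}$ of one. By the Courant--Fischer theorem, the median eigenvalue $\hat\sigma^2$ of $\Sigma_a$ then satisfies $|\hat\sigma^2/\sigma^2-1|\le10\sqrt{R/n}$. So, by \eqref{score} and $\|\xi\|^2\le Cn$, the fit $y-\hat\sigma^2\Sigma_a^{-1}y$ is within $C\sigma\sqrt R$ of the oracle fit.

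\subsection{Sufficient conditions for selection consistency}

Unlike prediction, selection requires some identifiability. Let $P$ be the projection onto the orthogonal complement of the column space of $X_S$. For a set $T$ of inactive factors let $\eta_1\ge\eta_2\ge\ldots$ be the nonzero eigenvalues of $X_T^TPX_T$. We define
$$
\nu_\theta(T)=\sum_i\left(\frac{\theta\eta_i}{\sigma^2+\theta\eta_i}\right)^2 .
$$
This is a smoothed count of the dimensions that $T$ adds to the true model. It increases to $\rank X_{S\cup T}-\rank X_S$ as $\theta/\sigma^2\to\infty$.

Next, consider least squares on $X_{S\cup T}$ for all sets $T$ of at most $m$ inactive factors. Let $\sigma v_m$ be the largest standard error of a difference between two effects of one factor in these fits. We set $v_m=\infty$ if some such difference is not estimable.

\begin{proposition}\label{select}
Under the assumptions of Proposition \ref{main}, let $m\ge0$ be an integer and suppose that
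\begin{equation}\label{cond}
\min_{k\in S}\ao_k\ge9\theta R/c,\qquad \nu_\theta(T)>5R\ \text{ for every set $T$ of $m+1$ inactive factors}.
\end{equation}
Then $S\subset\hat S$ and $|\hat S\setminus S|\le m$ with probability at least $1-\delta$. If, in addition, almost surely
$$
C\sigma v_m\sqrt{\log(2p/\delta)+m\log r}\le\tau<\Delta/2,
$$
then $\hat M=M_{\bo}$ with probability at least $1-2\delta$.
\end{proposition}

\begin{proof}
By \eqref{ratio}, $a_k\ge c\ao_k/(9R)\ge\theta$ for $k\in S$. Now take $T\subset\hat S\setminus S$. On the range of $P$ the matrix $\Sigma$ acts as $\sigma^2I$. Hence
$$
PH_a^{-1}P=P\Sigma_aP/\sigma^2\succeq P+\theta\sigma^{-2}PX_TX_T^TP .
$$
By interlacing, the $i$-th smallest eigenvalue of $H_a$ is at most $\sigma^2/(\sigma^2+\theta\eta_i)$. So \eqref{spectrum} gives $\nu_\theta(T)\le5R$. By \eqref{cond}, $T$ cannot have $m+1$ elements.

There are at most $r^m$ sets that contain $S$ and at most $m$ other factors. There are at most $4p^2$ pairs of levels. For each such set and pair, the error of the estimated difference has the form $\sum_ib_i\varepsilon_i$ with $\|b\|\le v_m$. By \eqref{HW} and the union bound, all these errors are at most $\tau$ with probability at least $1-\delta$. Then estimates of equal effects differ by at most $\tau$, and estimates of distinct effects differ by at least $\Delta-\tau>\tau$. Thus Step 3 returns the true clusters.
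\end{proof}

In the exchangeable model we can take $m=0$. Suppose that each inactive factor has at least $21R=O(r^2\log n)$ eigenvalues $\eta_i\ge\eta$. Then \eqref{cond} holds with $\theta=\sigma^2/\eta$ as soon as $\ao_k\ge9r\sigma^2/\eta$ for $k\in S$. All other directions of an inactive factor may be exactly collinear with the active factors, and the relations among inactive factors are unrestricted. The requirement on $\Delta$ is the one that merging after least squares would have if $S$ were known.

In the perturbed model with $L$ levels per factor and $|S|L\ge r^2\log n$, we can take $c$ of order $|S|L/r$. Then $R$ is of order $|S|L$ and $R/c$ is of order $r$. So $m$ of order $|S|$ suffices, if $m$ inactive factors always add order $mL$ eigenvalues above $\sigma^2/\theta$.

In both cases, refitting on $\hat M$ gives a squared prediction error of order $\sigma^2$ times the total number of clusters in the active factors.

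\subsection{Necessary conditions for prediction and selection consistency}

First we compare the above results with what any method can achieve.

\begin{proposition}\label{necessary}
Let the errors and the effects be centred Gaussian with $D=0$, and let the design be arbitrary.

(a) Every estimator $\tilde\beta=\tilde\beta(y)$, even one that knows $S$ and $\ao$, satisfies $\|X\tilde\beta-X\bo\|\ge\sigma(\df^{\,1/2}-3)$ with probability at least $3/4$.

(b) Let $k\notin S$ and $\nu_\theta(\{k\})\le1/4$. Consider the alternative model in which $k$ is also active, with variance $\theta$. If the variances $\ao_l$, $l\in S$, are large enough, then every selector of active factors errs with probability at least $1/3$ in one of the two models.
\end{proposition}

\begin{proof}
(a) The vector $e=X\bo-X\hbeta(\ao)$ is independent of $y$ and has the law $N(0,\sigma^2(I-\sigma^2\Sigma^{-1}))$. By Anderson's inequality, $\|X\tilde\beta-X\bo\|$ is stochastically at least $\|e\|$. We have $\E\|e\|^2=\sigma^2\df$, and ${\rm Var}\|e\|\le\sigma^2$ by the Gaussian Poincar\'e inequality. Thus $\E\|e\|\ge\sigma(\df^{\,1/2}-1)$, and Chebyshev's inequality finishes the proof.

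(b) Let $x_i$ be the eigenvalues of $\theta X_k^T\Sigma^{-1}X_k$ and let $z_i=x_i/(1+x_i)$. The Kullback--Leibler divergence of $N(0,\Sigma)$ from $N(0,\Sigma+\theta X_kX_k^T)$ equals $\frac12\sum_i[-\log(1-z_i)-z_i]$. As the variances in $S$ grow, $\Sigma^{-1}\to P/\sigma^2$, so $\sum_iz_i^2\to\nu_\theta(\{k\})$. Since $-\log(1-z)-z\le z^2$ on $[0,1/2]$, the limit of the divergence is at most $1/8$. By Pinsker's inequality the two error probabilities sum to at least $3/4-o(1)$.
\end{proof}

By (a), the leading term in \eqref{risk} cannot be improved over the exchangeable models with given variances. This includes the Group Lasso with any weights, also those that vary between levels or depend on $y$.

To compare (b) with \eqref{cond}, let $\alpha$ be a lower bound on the nonzero variances. In the exchangeable model we can take $\theta=\alpha/(9r)$, and then $\nu_\theta\ge\nu_\alpha/(9r)^2$. So $\nu_\alpha(\{k\})\ge Cr^4\log n$ for all inactive $k$ is sufficient for finding $S$, while $\nu_\alpha(\{k\})>1/4$ is necessary. The gap depends neither on the numbers of levels nor on the conditioning of the design.

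Finally, we show that neither learning the weights nor randomness of the effects can be dispensed with. Given sets $A_1,\ldots,A_r\subset\{1,\ldots,N\}$, we define a design with observations $(i,j)$, where $0\le i\le N$ and $1\le j\le L$. In observation $(i,j)$ the $k$-th factor is at level $j$ if $i\in A_k$, and at the reference level otherwise. Before the intercept is removed, $X_k={\bf 1}_{A_k}\otimes I_L$.

We call $S$ \emph{regular} if for each $k\notin S$ the indicators of the sets $A_l$, $l\in S\cup\{k\}$, are linearly independent. The observations with $i=0$ determine the intercept. So for a regular $S$ we have $v_0<\infty$, and every inactive factor adds $L$ dimensions to the true model.

\begin{proposition}\label{fixed}
(a) Let $A_1,\ldots,A_{52}$ be the consecutive edges of a cycle of length $52$. For any $L$ and any nonrandom positive diagonal matrices $W_k$ there is a regular set $S$ with the following property. If the active effects are independent and uniform on $\{-h,h\}$, then with probability at least $1/8$ every minimizer $\tilde\beta$ of
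$$
\tfrac12\|y-X\beta\|^2+\lambda\sum_k\|W_k\beta_k\|
$$
satisfies $|\tilde\beta-\bo|_\infty\ge h/200$, for all $\lambda>0$ and all values of the errors.

(b) For deterministic effects and $\sigma=0$ it is NP-hard to find $|S|$ factors that fit $y$ exactly, even if $S$ is regular and $L=r^5$.
\end{proposition}

\begin{proof}
(a) Let $W_k={\rm diag}(w_{j,k})$ and $\omega_k=\|W_k\|_F$. Let $S$ consist of $50$ factors with the largest $\omega_k$. It is regular, because any $51$ edges form a path. With $\omega=\sum_{k\in S}\omega_k$ we have $\sum_{k\notin S}\omega_k\le\omega/25$. Define
$$
z(\beta)=\sum_{k\in S}(-1)^kW_k^2\beta_k/\|W_k\beta_k\|\in\mathbb{R}^L .
$$
The $j$-th coordinate of $z(\bo)$ is a Rademacher sum with standard deviation
$$
s_j=\Big(\sum_{k\in S}w_{j,k}^4/\omega_k^2\Big)^{1/2}\ge50^{-1/2}\sum_{k\in S}w_{j,k}^2/\omega_k .
$$
Khintchine's inequality gives $\E|z(\bo)|_1\ge2^{-1/2}\sum_js_j\ge\omega/10$. Also $\E|z(\bo)|_1^2\le(\sum_js_j)^2$. By the Paley--Zygmund inequality, $|z(\bo)|_1\ge\omega/20$ with probability at least $1/8$.

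On this event suppose that $|\tilde\beta-\bo|_\infty<h/200$. For $k\in S$ the unit vectors in the directions of $W_k\tilde\beta_k$ and $W_k\bo_k$ are then less than $1/100$ apart. By the Cauchy--Schwarz inequality, $|z(\tilde\beta)-z(\bo)|_1<\omega/100$, so $|z(\tilde\beta)|_1>\omega/25$. Consider the direction with blocks $(-1)^{k+1}{\rm sign}\,z(\tilde\beta)$, $k=1,\ldots,52$. It lies in the kernel of $X$, because each vertex of the cycle meets one odd and one even edge. The derivative of $\sum_k\|W_k\beta_k\|$ at $\tilde\beta$ in this direction is at most $-|z(\tilde\beta)|_1+\omega/25<0$. So $\tilde\beta$ is not a minimizer.

(b) We adapt the reduction of \citet{Natarajan}. Let the $A_k$ be the distinct triples in an instance of Exact Cover by 3-Sets. Let the response be $0$ for $i=0$ and $1$ otherwise. An exact cover $S$ is regular, has $N/3$ elements, and fits the response with all non-reference effects equal to one. Conversely, factors that fit the response must cover every $i\ge1$, since otherwise they do not distinguish observation $(i,j)$ from $(0,j)$. If there are $N/3$ of them, they form an exact cover.
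\end{proof}

In (a), Proposition \ref{select} applies once $L$ and $h/\sigma$ exceed absolute constants, within the range \eqref{range}. So REGAL recovers the true model there, while the error of the Group Lasso with fixed weights does not tend to zero with $\sigma$.

\section{Conclusion}

For factors with many levels and exchangeable effects, asymptotically optimal weights of the Group Lasso can be computed in polynomial time on every design. The cost of an inactive factor then does not depend on its number of levels. Partition selection needs only identifiability conditions, and the CIF plays no role. A random perturbation of adversarial effects is enough to keep the oracle rate, although the unperturbed problem is NP-hard.

Our analysis is theoretical, and we have not optimized the constants or tested the method numerically. It covers the linear model with equal error variances, so logistic regression remains open. We also do not know whether the remainder $r^2\log n$ can be made nearly linear in $r$ at all signal-to-noise ratios.

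\end{document}
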